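\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts,url}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}
\allowdisplaybreaks

\begin{frontmatter}

\title{Order-Optimal Bearing-Only Solution to the Multi-Facility Fermat--Weber Problem for Unicycle Swarms and Spread-Out Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the planar multi-facility Fermat--Weber problem for $N$ unicycle agents that measure only bearings and have no memory, compass or communication. Each agent is attracted by the demand and treats every other agent as a beacon of weight $-1/N$. The demand is stationary. It is either a finite set of beacons raised above the plane of motion, or a bounded semialgebraic density with compact support. We first prove that, from almost every initial state, the agents never collide and their positions converge to a stable equilibrium. We then prove that every stable equilibrium is globally near-optimal. For any density bounded by $M$ and supported in a disc of radius $R$, its cost is within a factor $O(MR^2)$ of the optimum, independently of $N$. Requiring equal loads costs a further factor $O(\log N)$. A factor independent of $N$ also holds for raised beacons of comparable heights, with $M$ measured at the scale of the height. In contrast, Voronoi descent uses full position information and has local minima that miss the optimum by a factor of order $\sqrt N$.
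\end{abstract}

\end{frontmatter}

\section{Introduction}

The Fermat--Weber Location Problem (FWLP) asks where one facility should stand so that its weighted distance to a set of beacons is smallest. In the multi-facility FWLP, also called the $N$-median problem, there are $N$ facilities and each unit of demand is served by the nearest one. This is the version that arises when a team of robots shares a surveillance or service task. Its cost is not convex.

A control law is \textit{bearing-only} if it uses directions but no distances. Such a law can solve the single-facility problem because the gradient of the cost is a weighted sum of bearings. \cite{trinh} used this fact for a single integrator, and \cite{lephan} treated double integrators and moving beacons. Recently, \cite{cheah} solved the problem for one unicycle, assuming that no collision occurs, and proposed negative weights as a direction for further work.

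Two obstacles appear with several agents. First, the gradient of the multi-facility cost depends on which agent is nearest to each beacon, and an agent's bearings do not reveal this. Second, following the gradient is not enough. The Voronoi-based laws of \cite{cortes} do so with full position information, but the cost has arbitrarily poor local minima (Example~2 below). A constant-factor guarantee was obtained by \cite{sadeghi}, with a local search that requires distances and communication.

Negative weights remove both obstacles. If each agent gives weight $-1/N$ to the others, then the signed sums of bearings form the gradient of the \textit{energy distance} between the swarm and the demand. This function is known from halftoning \citep{teuber} and statistics \citep{mak}. Sharp approximation rates for its global minimizers are given by \cite{colasanto}. Its gradient flow has been studied by \cite{boufadene}, who treat continuum critical points, by \cite{chizat}, who prove local convergence for kernels of this type on the torus, and by \cite{rosenzweig}, who also analyze the particle system and exhibit collision-free saddles. For a related objective with free weights, \cite{logarajah} use analyticity to show that local minima become accurate as $N$ grows. We are not aware of an order-optimal guarantee for \textit{all} stable configurations of $N$ equal particles. A feedback law needs such a guarantee, since it cannot choose its equilibrium.

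The contributions are as follows.

\noindent($i$) We give a memoryless bearing-only law with bounded inputs. For raised beacons, and for bounded semialgebraic densities with compact support, almost every trajectory is collision-free and its positions converge to a stable equilibrium (Theorem~1).

\noindent($ii$) For every density bounded by $M$ and supported in a disc of radius $R$, every stable equilibrium has cost $O(R^2\sqrt{M/N})$ (Theorem~2). The order in $N$ is the best possible for any placement of the agents. No smoothness or lower bound on the density is needed, and the support may be disconnected. The main tool is a domination principle for point charges that requires no separation between them (Lemma~4).

\noindent($iii$) Consequently, for these semialgebraic densities and for raised beacons of comparable heights, the swarm almost always approximates the multi-facility optimum within a factor that depends on the spread of the demand but not on $N$ (Theorem~3).

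\noindent\textit{Notations:} The Euclidean norm is $\|\cdot\|$, and $B_r$ is the closed disc of radius $r$ about the origin. We identify $\R^2$ with $\R^2\times\{0\}\subset\R^3$, and a density with its measure. The bearing from $x$ to $y$ is $g(x,y)=(y-x)/\|y-x\|$, with $g(x,x)=0$. Outside Section~3, the letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Preliminaries}

\subsection{Unicycle Model}
Agent $j\in\{1,\dots,N\}$ has position $p_j\in\R^2$, heading $\vartheta_j\in\R/2\pi\mathbb Z$ and dynamics
\begin{equation}\label{uni}
\dot p_j=\nu_jh_j,\qquad \dot\vartheta_j=\omega_j,
\end{equation}
where $h_j=[\cos\vartheta_j,\sin\vartheta_j]^\top$. Write $h_j^\perp=[-\sin\vartheta_j,\cos\vartheta_j]^\top$, $X=(p_1,\dots,p_N)$, $d_{jk}=\|p_j-p_k\|$ and $g_{jk}=g(p_j,p_k)$. The configuration $X$ is \textit{collision-free} if $d_{jk}>0$ for all $j\ne k$.

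\subsection{Multi-Facility Fermat--Weber Location Problem}
The demand is a probability density $\rho\le M$ on $\R^2$ with finite first moment. Let $d(y)=\min_j\|y-p_j\|$ and $\mu=\frac1N\sum_j\delta_{p_j}$. Define
\begin{equation}
J(X)=\int d\dd\rho,\qquad W(X)=\min_{\pi}\int\|y-p\|\dd\pi,
\end{equation}
where $\pi$ ranges over the couplings of $\rho$ and $\mu$. Thus $J$ is the multi-facility cost, and $W\ge J$ is the cost when every agent must serve exactly $1/N$ of the demand. By Kantorovich--Rubinstein duality, $W$ is the supremum of $\int\varphi\dd(\rho-\mu)$ over $1$-Lipschitz functions $\varphi$.

\noindent\textbf{Lemma 1.} \textit{Every $X$ satisfies $J(X)\ge\frac23(\pi MN)^{-1/2}$.}

\noindent\textit{Proof.} We have $\rho\{d>s\}\ge1-\pi MNs^2$. Integrate over $0\le s\le(\pi MN)^{-1/2}$. $\hfill\blacksquare$

The single-facility cost is $f(p)=\int\|p-y\|\dd\rho(y)$. Since $\rho$ is bounded and integrable, $f$ is $C^2$ with bounded Hessian, and
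\begin{equation}\label{df}
\nabla f(p)=-\int g(p,y)\dd\rho(y),\quad \Delta f(p)=\int\frac{\mathrm d\rho(y)}{\|p-y\|}.
\end{equation}

\subsection{Raised Beacons}
Consider $n$ beacons at $(b_i,z_i)\in\R^3$, with heights $z_i>0$ and positive weights $\gamma_i$ that sum to one. Equivalently, the beacons may lie on the ground while the agents' cameras and markers sit on masts of a common height. Such a lifting has been used to avoid collisions with beacons; see the discussion in \cite{lephan}. The next lemma shows that raised beacons act as a bounded density.

\noindent\textbf{Lemma 2.} \textit{Let $K_z(y)=\frac{3z^3}{2\pi}(\|y\|^2+z^2)^{-5/2}$. Then $K_z$ is a probability density with $\int\|y\|K_z\dd y=z$. For $\rho=\sum_i\gamma_iK_{z_i}(\cdot-b_i)$,}
\begin{equation}\label{raised}
f(p)=\sum_{i=1}^n\gamma_i\sqrt{\|p-b_i\|^2+z_i^2}.
\end{equation}

\noindent\textit{Proof.} The two integrals are elementary. Let $r=(\|y\|^2+z^2)^{1/2}$. The Poisson kernel $P_z=z/(2\pi r^3)$ satisfies $\|\cdot\|^{-1}*P_z=1/r$ and $K_z=(1-z\partial_z)P_z$. Hence
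\[
\Delta(\|\cdot\|*K_z)=(1-z\partial_z)r^{-1}=r^{-1}+z^2r^{-3}=\Delta_y r.
\]
So $\|\cdot\|*K_z-r$ is radial and harmonic in the plane. It vanishes at the origin, and therefore everywhere. $\hfill\blacksquare$

In this case $-\nabla f(p)$ is the horizontal part of the weighted sum of the three-dimensional bearings to the beacons. The agents do not need to know the heights.

\section{Bearing-only solution to the multi-facility FWLP: convergence}

\subsection{Problem Formulation}
\noindent\textit{Assumption 1. Agent $j$ measures, in its own frame, the bearings to all other agents and the weighted bearing sum $-\nabla f(p_j)$ of the demand.}\\
\noindent\textit{Assumption 2. The demand is stationary. It is either (a) a finite set of raised beacons, or (b) a bounded semialgebraic density with compact support.}

Case (b) includes densities that are piecewise polynomial on finitely many polygons or discs. The agents need no labels, and each can obtain $N$ by counting. Absence of collisions is not assumed.

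\noindent\textbf{Problem 1.} \textit{Design a memoryless bearing-only law with bounded inputs such that, from almost every initial state, the agents \eqref{uni} avoid one another and converge to positions whose cost exceeds the optimum by a factor independent of $N$.}

\subsection{Proposed Control Law}
Define the signed bearing sum
\begin{equation}
G_j=-\nabla f(p_j)-\frac1N\sum_{k\ne j}g_{jk}.
\end{equation}
The control law is
\begin{equation}\label{law}
\nu_j=k_ph_j^\top G_j,\qquad \omega_j=\omega_0+k_h(h_j^\perp)^\top G_j,
\end{equation}
where $k_p>0$, $k_h\ge0$ and $\omega_0>2k_h$. Since $\|G_j\|<2$, we have $|\nu_j|<2k_p$ and $0<\omega_j<2\omega_0$, so the gains can be chosen to meet any given input limits. For $N=1$, \eqref{law} is the stationary-beacon law of \cite{cheah} with an added spin $\omega_0$. Spinning while modulating the speed is a familiar device in source seeking \citep{zhang}.

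The stacked vector $G=(G_1,\dots,G_N)$ equals $-\nabla E$, where
\begin{equation}
E(X)=\sum_jf(p_j)-\frac1N\sum_{j<k}d_{jk}.
\end{equation}
Up to an affine change, $E$ is the energy distance between $\mu$ and $\rho$. Call $X$ a \textit{stable equilibrium} if it is collision-free, $G(X)=0$, and $\nabla^2E(X)$ is positive semidefinite.

\subsection{Stability Analysis}
We use two known facts.

\noindent(F1) \textit{Kurdyka--{\L}ojasiewicz inequality} \citep{kurdyka,attouch}. Let $E$ be $C^1$ near $\bar X$, and either analytic or definable in an o-minimal structure. Then there are $\bar e>0$ and a continuous, concave, increasing function $\phi$ on $[0,\bar e)$, with $\phi(0)=0$ and of class $C^1$ on $(0,\bar e)$, such that
\[
\phi'(E(X)-E(\bar X))\,\|\nabla E(X)\|\ge1
\]
for all $X$ near $\bar X$ with $0<E(X)-E(\bar X)<\bar e$.

\noindent(F2) \textit{Center-stable manifold theorem} \cite[Theorem III.7]{shub}. Suppose that, at a fixed point of a $C^1$ local diffeomorphism, the derivative has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension.

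Fact (F1) applies at every collision-free $\bar X$. In case (a), $E$ is analytic there by \eqref{raised}. In case (b), $f$ is a parametric integral of a semialgebraic function, and is therefore definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{cluckers}.

\noindent\textbf{Theorem 1.} \textit{Under Assumptions 1--2, for Lebesgue-almost every initial state, the solution of \eqref{uni} and \eqref{law} exists for all $t\ge0$, satisfies $\inf_{t\ge0}d_{jk}(t)>0$ for all $j\ne k$, and $X(t)$ converges to a stable equilibrium.}

\noindent\textit{Proof.} In this proof the constants may depend on $N$, $\rho$ and the gains, and in Steps 3 and 4 also on the point $\bar X$. The closed loop is $C^1$ on the collision-free states. Denote its flow by $\Psi_t$. We have
\begin{equation}\label{diss}
\dot E=-k_p\sum_j(h_j^\top G_j)^2
\end{equation}
and, by the triangle inequality,
\[
E\ge\frac1N\sum_j\|p_j\|-N\int\|y\|\dd\rho.
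\]
Thus each sublevel set $\mathcal A$ of $E$ in the state space is bounded and forward invariant. It suffices to consider initial states in one such set.

The divergence of the closed-loop vector field is
\begin{align}
&\frac{k_p}{N}S-\sum_j\left(k_ph_j^\top\nabla^2f(p_j)h_j+k_hh_j^\top G_j\right)\ge\frac{k_p}{N}S-C_1,\notag\\
&\text{where}\quad S=\sum_{j\ne k}\frac{(g_{jk}^\top h_j^\perp)^2}{d_{jk}}\ge0. \label{div}
\end{align}

\textit{Step 1: no collision in finite time.} We use a volume argument in the spirit of \cite{aizenman}. Let $t^*(q)$ be the lifetime of the solution starting at $q$, and let $U=\sum_{j<k}1/d_{jk}$. The speeds are bounded. So if $t^*<\infty$, then some pair satisfies $d_{jk}(t)\le4k_p(t^*-t)$, and $\int_0^{t^*}U\dd t=\infty$. On the other hand, $\Psi_t$ is injective and its Jacobian is at least $e^{-C_1t}$ by \eqref{div}. Hence
\[
\int_{\mathcal A\cap\{t^*>t\}}U(\Psi_tq)\dd q\le e^{C_1t}\int_{\mathcal A}U\dd q.
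\]
The last integral is finite because $1/\|x\|$ is locally integrable in the plane. Integrating over bounded time intervals shows that $t^*=\infty$ almost everywhere.

\textit{Step 2: a collision-free limit point.} The integral of the Jacobian of $\Psi_t$ over $\mathcal A$ is at most the volume of $\mathcal A$. By Fatou's lemma, for almost every $q$ the Jacobian is bounded along some sequence of times tending to infinity. By \eqref{div}, the time averages of $S$ are then at most a constant $C_2$ along that sequence. So $\{t:S(t)\le2C_2\}$ has infinite measure. The right side of \eqref{diss} is integrable in time. We can therefore choose times $t_l\to\infty$ at which
\[
S\le2C_2,\qquad h_j^\top G_j\to0\ \text{ for all }j,\qquad X\to\bar X.
\]

Suppose that $\bar X$ has a collision. Let $I$ be the set of all agents with one common limit, where $|I|\ge2$. At time $t_l$, let $\bar p$ be their centroid and $D_l\to0$ their diameter. For distinct $j,k\in I$, the bound on $S$ gives $g_{jk}^\top h_j^\perp\to0$. Together with $h_j^\top G_j\to0$, this gives $g_{jk}^\top G_j\to0$. Hence
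\[
\sum_{j\in I}(p_j-\bar p)^\top G_j=\frac1{|I|}\sum_{j,k\in I}(p_j-p_k)^\top G_j=o(D_l).
\]
The demand and the agents outside $I$ generate a field that is uniformly Lipschitz near the cluster, so they contribute $O(D_l^2)$ to this sum. The agents in $I$ contribute $\frac1N\sum_{j<k;\,j,k\in I}d_{jk}\ge D_l/N$. This is a contradiction, so $\bar X$ is collision-free.

\textit{Step 3: convergence.} Let $T=2\pi/\omega_0$, and choose $r>0$ such that $G$ is Lipschitz within distance $2r$ of $\bar X$. Consider any solution on $[0,T]$ with $\|X(0)-\bar X\|\le r$, and put
\[
Q=\int_0^T\sum_j(h_j^\top G_j)^2\dd t=\frac{E(X(0))-E(X(T))}{k_p}.
\]
Its path length is at most $k_p\sqrt{TQ}$. We claim that
\begin{equation}\label{window}
\max_{0\le t\le T}\|G(X(t))\|^2\le CQ.
\end{equation}
If $k_p\sqrt{TQ}\ge r$, this holds because $G$ is bounded. Otherwise $\|G(X(t))-G(X(0))\|\le C\sqrt Q$ on $[0,T]$, and so
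\[
\int_0^T\big(h_j(t)^\top G_j(X(0))\big)^2\dd t\le CQ.
\]
The heading turns at a rate between $\omega_0-2k_h>0$ and $2\omega_0$. The left side is therefore at least $c\|G_j(X(0))\|^2$, which proves \eqref{window}.

Return to the trajectory of Step 2, along which $E$ decreases to $E(\bar X)$. If this value is reached in finite time, then $X=\bar X$ from that time on, and $G(\bar X)=0$ by \eqref{window}. Otherwise, decrease $r$ so that (F1) applies, and fix a large $l$. Let $e_i=E(X(t_l+iT))-E(\bar X)$ and $Q_i=(e_i-e_{i+1})/k_p$. As long as $X(t_l+iT)$ is within distance $r$ of $\bar X$, concavity, (F1) and \eqref{window} give
\[
\phi(e_i)-\phi(e_{i+1})\ge\frac{k_pQ_i}{\|G(X(t_l+iT))\|}\ge c\sqrt{Q_i}.
\]
The accumulated path length is thus at most $C\phi(e_0)$. For large $l$ the trajectory never leaves this neighborhood, and $\sum_i\sqrt{Q_i}<\infty$.

In both cases $X(t)\to\bar X$ and, by \eqref{window}, $\int_0^\infty\|G\|\dd t<\infty$. It follows that $G(\bar X)=0$, that the distances $d_{jk}$ are bounded away from zero, and that each $\vartheta_j(t)-\omega_0t$ converges. The orbit of the initial state under $\Psi_T$ therefore converges to a fixed point $(\bar X,\bar\vartheta)$.

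\textit{Step 4: saddles are avoided.} Suppose that $\mathcal H=\nabla^2E(\bar X)$ has a negative eigenvalue. Every state $(\bar X,\vartheta)$ is fixed by $\Psi_T$, so the derivative of $\Psi_T$ at $(\bar X,\bar\vartheta)$ is block triangular. Let $A$ be its position block, and let $a(\xi)=\xi^\top\mathcal H\xi$. Apply \eqref{window} to the initial state $(\bar X+s\xi,\bar\vartheta)$, divide by $s^2$, and let $s\to0$. This gives
\[
a(A\xi)\le a(\xi)-c\|\mathcal H\xi\|^2.
\]
We have $\|\mathcal H\xi\|^2\ge\lambda|a(\xi)|$, where $\lambda$ is the smallest modulus of a nonzero eigenvalue of $\mathcal H$. So if $a(\xi)<0$, then $|a(A^i\xi)|\ge(1+c\lambda)^i|a(\xi)|$ for all $i$. Hence $A$ has an eigenvalue of modulus greater than one.

We conclude as in \cite{panageas}. Countably many of the neighborhoods in (F2) cover all such fixed points. An orbit that converges to one of these points eventually stays in one of the neighborhoods. Its initial state then lies in a countable union of preimages of null sets under local diffeomorphisms, which is a null set. $\hfill\blacksquare$

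\section{Bearing-only solution to the multi-facility FWLP: global near-optimality}

\subsection{Cost of a Stable Equilibrium}
The following theorem is the main result. It does not use Assumption~2, and it allows unbounded support so that it covers raised beacons.

\noindent\textbf{Theorem 2.} \textit{Let $\rho\le M$ be a probability density on $\R^2$ with finite first moment. For any $R>0$ and $N\ge1$, set}
\[
\varepsilon=R^2\sqrt{M/N}+\int_{\|y\|>R}\|y\|\dd\rho(y).
\]
\textit{Then every stable equilibrium $X$ satisfies}
\begin{equation}\label{main}
J(X)\le C\varepsilon,\qquad W(X)\le C\varepsilon\log(2+R/\varepsilon),
\end{equation}
\textit{where $C$ is an absolute constant.}

Throughout the proof, $X$ is a stable equilibrium. By scaling we take $R=1$, and we write
\[
\sigma=\sqrt{M/N},\quad L=\frac1{\sqrt{MN}},\quad \tau=\int_{\|y\|>1}\|y\|\dd\rho.
\]
Thus $\varepsilon=\sigma+\tau$ and $ML=1/(NL)=\sigma$. The $j$th diagonal block of $\nabla^2E$ has nonnegative trace, so \eqref{df} gives
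\begin{equation}\label{stab}
\frac1N\sum_{k\ne j}\frac1{d_{jk}}\le\int\frac{\mathrm d\rho(y)}{\|p_j-y\|}\qquad\text{for all }j.
\end{equation}
Laplacian conditions of this kind are standard for interaction energies \citep{balague}.

Inequality \eqref{stab} compares two Newtonian potentials in $\R^3$ at the positions of the agents. For measures of finite energy, the classical domination principle \citep{landkof} would extend such a comparison to all of space. It does not apply to point charges. We obtain a substitute, with error $O(\sigma)$, by replacing each agent with a thin vertical needle.

\subsection{Domination Principle for Point Charges}
Let $\delta=\theta L$, where $\theta\in(0,1)$ is an absolute constant chosen in Lemma~3. Let $\beta$ be the convolution of the uniform probability measures on the vertical segment $\{0\}\times[-L,L]$ and on the three-dimensional ball of radius $\delta$. Its support lies in $B_\delta\times[-L-\delta,L+\delta]$, and also in the ball of radius $2L$. Its potential $\kappa=\beta*\|\cdot\|^{-1}$ on $\R^3$ is $C^1$, has bounded gradient, and vanishes at infinity.

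\noindent\textbf{Lemma 3.} \textit{The constant $\theta$ can be chosen so that, for all $a\in B_\delta$ and $|z|\le L+\delta$, the function $F(x)=\kappa(x,z)+a^\top\nabla_x\kappa(x,z)$ on $\R^2$ satisfies}
\begin{align}
&F(x)\le\min\left\{\frac1{\|x+a\|},\frac1{2\delta}\right\},\label{tan1}\\
&\int_{\R^2}\left(\frac1{\|x+a\|}-F(x)\right)\dd x\le CL.\label{tan2}
\end{align}

\noindent\textit{Proof.} By scaling and symmetry, take $L=1$ and $z\ge0$. Then
\[
\kappa(x,z)=\frac12\int_{z-1}^{z+1}k(x,\eta)\dd\eta,
\]
where $k$ is the potential of the ball. At distance $r$ from the origin we have $k\le\min\{3/(2\delta),1/r\}$ and $\|\nabla k\|\le\min\{\delta^{-2},r^{-2}\}$, and $k=1/r$ when $r\ge\delta$. Hence $\kappa\le C\log(2/\delta)$ and $\delta\|\nabla_x\kappa\|\le2$. For small $\delta$ this gives $F\le1/(2\delta)$ everywhere, which proves \eqref{tan1} when $\|x\|<\delta$.

Now let $s=\|x\|\ge\delta$, $u=\|x+a\|$ and $r=(s^2+\eta^2)^{1/2}$. Since $-2a^\top x=r^2-\eta^2+\|a\|^2-u^2$,
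\begin{align*}
\frac1r-\frac{a^\top x}{r^3}&=\frac3{2r}-\frac{u^2}{2r^3}-\frac{\eta^2-\|a\|^2}{2r^3}\\
&\le\frac1u-\frac{\eta^2-\delta^2}{2r^3}.
\end{align*}
Here we maximized the first two terms over $r$. The mean of the left side over $\eta\in[z-1,z+1]$ is $F(x)$. This interval contains $[\delta,1]$, and $\delta/(\delta^2+\eta^2)^{1/2}\le s/r\le1$. Therefore
\[
\frac{s^3}{\delta^3}\int_{z-1}^{z+1}\frac{\eta^2-\delta^2}{r^3}\dd\eta\ge-\frac43+\int_1^{1/\delta}\frac{v^2-1}{(v^2+1)^{3/2}}\dd v.
\]
The last integral diverges as $\delta\to0$. So the right side is positive for small $\delta$, and \eqref{tan1} follows.

For \eqref{tan2}, integrate over a large disc $B_\ell$. The gradient term is odd in $x$ and integrates to zero. Moreover,
\[
\int_{B_\ell}\frac{\mathrm dx}{\sqrt{\|x\|^2+\eta^2}}=2\pi\left(\sqrt{\ell^2+\eta^2}-|\eta|\right),
\]
and a horizontal shift of size at most $\delta$ changes this integral by $O(\delta)$. Thus the integrals of $\|x+a\|^{-1}$ and of $\kappa(x,z)$ over $B_\ell$ are both $2\pi\ell+O(1)$. Let $\ell\to\infty$. $\hfill\blacksquare$

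\noindent\textbf{Lemma 4.} \textit{For any set $I$ of agents, let $\mu_I=\frac1N\sum_{j\in I}\delta_{p_j}$ and $V=\kappa*(\rho-\mu_I)$. Then $V\ge-C_0\sigma$ on $\R^3$, where $C_0$ is an absolute constant.}

\noindent\textit{Proof.} The function $V$ is $C^1$ and vanishes at infinity. It is superharmonic outside the needles $p_j+\operatorname{supp}\beta$, $j\in I$. If $V$ takes a negative value, the minimum principle shows that its global minimum is attained at a point $(x_0,z)$ of some needle $j$. Put $a=p_j-x_0$ and define $F$ as in Lemma~3. Since $\nabla V(x_0,z)=0$,
\[
V(x_0,z)=\int F(x_0-y)\dd(\rho-\mu_I)(y).
\]
Note that $x_0-y+a=p_j-y$. By \eqref{tan1}, the integrand in \eqref{tan2} is nonnegative. Since $\rho\le M$, we obtain
\begin{align*}
\int F(x_0-y)\dd\rho&\ge\int\frac{\mathrm d\rho(y)}{\|p_j-y\|}-CML,\\
\int F(x_0-y)\dd\mu_I&\le\frac1N\sum_{k\ne j}\frac1{d_{jk}}+\frac1{2N\delta}.
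\end{align*}
Subtract these inequalities and use \eqref{stab}. $\hfill\blacksquare$

\subsection{Agents Far from the Demand}
Next we use $G=0$ to bound the fraction $m(r)=\mu\{\|x\|>r\}$ of distant agents. For $0<s\le1$, let $\mathcal T_s$ be the set of $C^2$ functions $\varphi$ supported in $B_9$ with $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|\le1/s$. Define
\[
\Gamma(s)=\sup_{\varphi\in\mathcal T_s}\int\varphi\dd(\rho-\mu)<\infty.
\]
Fix a smooth cutoff $0\le\chi\le1$ that equals one on $B_1$ and is supported in $B_2$.

\noindent\textbf{Lemma 5.} \textit{We have $\int\|x\|\dd\mu\le16\int\|y\|\dd\rho$. Moreover, for $r\ge4$,}
\begin{equation}\label{far}
m(r)\le\frac{C\Gamma(1)}{r^2}+8\int_{\|y\|>1}\min\left\{1,\frac{\|y\|^2}{r^2}\right\}\dd\rho.
\end{equation}

\noindent\textit{Proof.} For $x\ne0$, let $\hat x=x/\|x\|$ and $\Phi(x,y)=1+\hat x^\top g(x,y)$. When $y\ne x$, this equals $\frac12\|\hat x+g(x,y)\|^2$. Hence
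\begin{equation}\label{Phi}
0\le\Phi(x,y)\le2\min\{1,\|y\|^2/\|x\|^2\}.
\end{equation}
For $p_j\ne0$, the condition $G_j=0$ gives
\begin{equation}\label{bal}
\int\Phi(p_j,y)\dd\mu(y)=\int\Phi(p_j,y)\dd\rho(y).
\end{equation}
Also, $\Phi(x,y)+\Phi(y,x)\ge2-\|\hat x-\hat y\|$. Two independent, identically distributed unit vectors have mean square distance at most $2$. Thus, with $O_r=\{\|x\|>r\}$,
\begin{equation}\label{pairs}
\int_{O_r}\!\int_{O_r}\Phi\dd\mu\dd\mu\ge\left(1-\tfrac1{\sqrt2}\right)m(r)^2\ge\tfrac14m(r)^2.
\end{equation}
Combining \eqref{Phi}--\eqref{pairs} gives $m(r)\le8\int\min\{1,\|y\|^2/r^2\}\dd\rho$ for all $r>0$. Integration in $r$ proves the first claim.

Now let $\|p_j\|>r\ge4$, and write $\Phi_j=\Phi(p_j,\cdot)$. We have $\Phi_j(y)=\Phi(\hat p_j,y/\|p_j\|)$. The function $\Phi(\hat p_j,\cdot)$ is smooth on $B_{1/2}$ and vanishes, together with its gradient, at the origin. So $\chi\Phi_j$ has $C^2$ norm at most $C/r^2$. By \eqref{bal},
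\begin{align*}
\int_{O_r}\Phi_j\dd\mu&\le\int(1-\chi)\Phi_j\dd\mu\\
&=\int\chi\Phi_j\dd(\rho-\mu)+\int(1-\chi)\Phi_j\dd\rho.
\end{align*}
The first term is at most $C\Gamma(1)/r^2$, and \eqref{Phi} bounds the second. Summing over these agents and using \eqref{pairs} proves \eqref{far}. $\hfill\blacksquare$

\subsection{Proof of the Cost Bounds}
\noindent\textit{Proof of Theorem 2.} Lemma~5 gives $J\le W\le17(1+\tau)$. This proves \eqref{main} unless $\varepsilon$ is smaller than an absolute constant $c_0\le1/2$ of our choice, so assume $\varepsilon<c_0$. Then $\rho(B_1)\ge1/2$, which gives $M\ge1/(2\pi)$ and $L=\sigma/M\le2\pi\sigma$. We take $c_0$ small enough that $L\le1/2$.

Let $D\ge16$, to be fixed below. Apply Lemma~4 with $I=\{j:\|p_j\|\le D\}$, and put $H=V+C_0\sigma\ge0$.

\textit{Step 1: $H$ is small on average.} The function $V$ is the Newtonian potential of the signed measure $\lambda=(\rho-\mu_I)*\beta$. This measure has total mass $m(D)$, and its negative part lies within distance $2D$ of the origin. By Newton's theorem, the mean of $V$ over the sphere of radius $r\ge2D$ is
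\[
\int\frac{\mathrm d\lambda(w)}{\max\{r,\|w\|\}}\le\frac{m(D)}r.
\]
The ball of radius $2D$ about $w_0=(0,0,4D)$ lies in the shell $2D\le\|w\|\le6D$. On this ball $H$ is harmonic. Since $H\ge0$ on the whole shell, the mean value property gives
\[
H(w_0)\le C\big(m(D)/D+\sigma\big).
\]
For $w=(y,\zeta)$, the Poisson formula gives
\[
\int_{\R^2}\frac{P_{4D}(x)\dd x}{\|(x,0)-w\|}=\big(\|y\|^2+(4D+|\zeta|)^2\big)^{-1/2}.
\]
When $|\zeta|\le2L$, this differs from $\|w_0-w\|^{-1}$ by at most $CL$. Integrating against $\lambda$, whose total variation is at most $2$, yields $\int P_{4D}(x)H(x,0)\dd x\le H(w_0)+CL$. Since $P_{4D}(x)\ge cD^{-2}(1+\|x\|)^{-3}$ and $|V|\le H+C_0\sigma$, we conclude that
\begin{equation}\label{flux}
\int_{\R^2}\frac{H(x,0)+|V(x,0)|}{(1+\|x\|)^3}\dd x\le C\big(Dm(D)+D^2\sigma\big).
\end{equation}

\textit{Step 2: closing the estimate.} For $\varphi\in\mathcal T_s$, consider the half-Laplacian
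\[
\Lambda\varphi(x)=\frac1{4\pi}\int_{\R^2}\frac{2\varphi(x)-\varphi(x+u)-\varphi(x-u)}{\|u\|^3}\dd u.
\]
The numerator is at most $C\min\{\|u\|^2/s,\|u\|,1\}$ in absolute value, and $\varphi$ is supported in $B_9$. Hence
\[
|\Lambda\varphi(x)|\le C\log(2/s)(1+\|x\|)^{-3}.
\]
The function
\[
\psi(w)=\frac1{2\pi}\int_{\R^2}\frac{\Lambda\varphi(x)}{\|w-(x,0)\|}\dd x
\]
is the Poisson extension of $\varphi$ to both half-spaces. Its horizontal gradient is at most $1$ and its vertical derivative is at most $\sup|\Lambda\varphi|$. So $|\psi(y+b)-\varphi(y)|\le CL\log(2/s)$ for all $y\in\R^2$ and $b\in\operatorname{supp}\beta$. By Fubini's theorem,
\[
\int\psi\dd\lambda=\frac1{2\pi}\int_{\R^2}\Lambda\varphi(x)V(x,0)\dd x.
\]
Since $\mu_I=\mu$ on $B_9$, \eqref{flux} now gives
\begin{equation}\label{test}
\Gamma(s)\le C\log(2/s)\big(Dm(D)+D^2\sigma\big).
\end{equation}
By \eqref{far}, $Dm(D)\le C\Gamma(1)/D+8\tau$. Taking $s=1$ in \eqref{test}, we obtain
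\[
\Gamma(1)\le C\Gamma(1)/D+C\tau+CD^2\sigma,
\]
with $C$ independent of $D$. Fix $D$ to be an absolute constant large enough to absorb the first term. Then $\Gamma(1)\le C\varepsilon$. Substituting back into \eqref{far}, \eqref{flux} and \eqref{test} gives
\begin{align}
&m(4)+\int_4^\infty m(r)\dd r\le C\varepsilon,\label{c1}\\
&\int_{B_4}H(x,0)\dd x\le C\varepsilon,\qquad\Gamma(s)\le C\varepsilon\log(2/s).\label{c2}
\end{align}

\textit{Step 3: the bound on $J$.} For small $c_0$, \eqref{c1} gives $m(4)<1$, so $B_4$ contains an agent. Hence $d\le5$ on $B_1$, and $\int_{\|y\|>1}d\dd\rho\le5\tau$.

Let $\Omega\subset\R^3$ be the complement of the needles of the agents in $I$. Let $\mathcal G$ be its Green function, normalized to have singularity $\|w-w'\|^{-1}$ and extended by zero. On $\Omega$ the function $H$ is nonnegative, and $-\Delta H=4\pi\,\rho*\beta$. The Riesz decomposition theorem \citep{landkof} therefore gives
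\begin{equation}\label{green}
H\ge\iint\mathcal G(\cdot,y+b)\dd\beta(b)\dd\rho(y).
\end{equation}
Take $y\in B_1$ with $d=d(y)\ge8L$, and let $w=y+b$ with $b\in\operatorname{supp}\beta$. The open ball of radius $d/2$ about $w$ lies in $\Omega$. Comparison with the Green function of this ball gives $\mathcal G(\cdot,w)\ge\|\cdot-w\|^{-1}-2/d$ there.

The height of $w$ is at most $d/4$ in absolute value. So on the planar disc of radius $d/4$ about the projection of $w$, we have $\mathcal G(\cdot,w)\ge(2\sqrt2-2)/d$. This disc lies in $B_4$, and hence
\[
\int_{B_4}\mathcal G((x,0),w)\dd x\ge d/8.
\]
Integrating \eqref{green} over $B_4$ and using \eqref{c2} yields
\[
J\le8L+5\tau+8\int_{B_4}H(x,0)\dd x\le C\varepsilon.
\]

\textit{Step 4: the bound on $W$.} Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and put $\varphi_1=\chi(\cdot/4)\varphi$. By \eqref{c1},
\[
\int|\varphi-\varphi_1|\dd(\rho+\mu)\le\tau+\int_{\|x\|>4}\|x\|\dd\mu\le C\varepsilon.
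\]
Mollifying $\varphi_1$ at scale $\varepsilon$ changes it by at most $C\varepsilon$, and produces a function in $C\cdot\mathcal T_\varepsilon$. Thus $\int\varphi\dd(\rho-\mu)\le C\varepsilon\log(2/\varepsilon)$ by \eqref{c2}. Take the supremum over $\varphi$. $\hfill\blacksquare$

\subsection{Approximation Ratio of the Closed Loop}
For raised beacons, the physical cost is
\[
J_{\rm b}(X)=\sum_{i=1}^n\gamma_i\min_j\sqrt{\|p_j-b_i\|^2+z_i^2}.
\]
The next theorem solves Problem~1. All infima are over arbitrary placements of $N$ agents in the plane.

\noindent\textbf{Theorem 3.} \textit{Under Assumptions 1--2, for every $N\ge1$ and almost every initial state, the agents driven by \eqref{law} never collide and converge to positions $X_\infty$ with the following properties.}

\noindent\textit{(a) For raised beacons, suppose that $b_i\in B_R$ and $z\le z_i\le2z$ for some $0<z\le R$. Suppose also that the points $b_i$ in any disc of radius $z$ have total weight at most $Mz^2$. Then}
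\[
J_{\rm b}(X_\infty)\le CMR^2\inf J_{\rm b}.
\]
\noindent\textit{(b) For a semialgebraic density $\rho\le M$ supported in $B_R$,}
\begin{align*}
J(X_\infty)&\le CMR^2\inf J,\\
W(X_\infty)&\le CMR^2\log(1+N)\inf W.
\end{align*}

\noindent\textit{Proof.} By Theorem~1, $X_\infty$ is a stable equilibrium. Part (b) follows from Theorem~2, Lemma~1, and the inequalities $W\ge J$ and $\pi MR^2\ge1$.

For part (a), take $\rho$ from Lemma~2. We have $K_{z_i}(y)\le Cz^{-2}(1+\|y\|/z)^{-5}$, so summing over a grid of squares of side $z$ gives $\rho\le CM$. If $\|y\|>2R$, then $\|y\|\le2\|y-b_i\|$. Hence $\int_{\|y\|>2R}\|y\|\dd\rho\le4z$. Since $d$ is $1$-Lipschitz,
\[
\left|\int d(y)K_{z_i}(y-b_i)\dd y-d(b_i)\right|\le z_i.
\]
It follows that $J_{\rm b}\le J+4z$ and $J\le2J_{\rm b}$ for every configuration. Theorem~2 with radius $2R$, and Lemma~1, now give
\begin{align*}
J_{\rm b}(X_\infty)&\le C\big(R^2\sqrt{M/N}+z\big),\\
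\inf J_{\rm b}&\ge\max\big\{z,\;c/\sqrt{MN}\big\}.
\end{align*}
Finally, $B_R$ is covered by $C(R/z)^2$ discs of radius $z$, so $MR^2\ge c$. The claim follows. $\hfill\blacksquare$

\section{Examples}

\noindent\textit{Example 1 (a grid of beacons).} Place $n$ beacons of equal weight on a square grid whose spacing and height both equal $z$, filling a square centered at the origin. Theorem~3(a) applies with $R=z\sqrt n$ and $M=9/(nz^2)$. Then $MR^2=9$, so the approximation ratio is bounded by one absolute constant for all $n$ and $N$.

\noindent\textit{Example 2 (comparison with Voronoi descent).} Let $\rho$ be uniform on the two unit discs centered at $[\pm5,0]^\top$, and let $N\ge2$. Put one agent at the center of the left disc, and place the other $N-1$ optimally for the right disc. Near this configuration, $J$ is the sum of the costs of the two discs, and both are at their minima. The configuration is therefore a local minimizer of $J$, and its cost is at least $1/3$ for every $N$. Gradient descent on $J$ does not leave it. Under \eqref{law}, the limiting cost is at most $C/\sqrt N$ for almost every initial state.

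\noindent\textit{Example 3 (the exceptional set is necessary).} Let $\rho$ be uniform on $B_1$. On the first coordinate axis, $\partial_1f$ increases continuously from $-1$ to $1$. Choose $p_j$ on this axis with $\partial_1f(p_j)=(2j-1-N)/N$. Then $G=0$, so the positions never change. The cost is at least the mean distance to the axis, which is $4/(3\pi)$. Thus Theorem~3 does not hold for every initial state, and Theorem~2 does not hold for all equilibria.

\section{Conclusion}
One negative weight per agent turns the bearing-only Fermat--Weber law into a multi-facility law with a global guarantee. For a bounded density with compact support, every stable equilibrium has a cost of optimal order in $N$. For semialgebraic densities of this kind and for raised beacons, spinning unicycles with bounded inputs converge to a stable equilibrium from almost every initial state, without collisions.

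The analysis assumes stationary demand, exact bearings and mutual visibility of all agents. It does not cover point beacons in the plane of the cameras. It gives neither a convergence time nor a clearance that is uniform over initial states, and the absolute constants have not been evaluated. It remains open here whether the dependence on $MR^2$ and the logarithm in the equal-load bound can be reduced.

\begin{thebibliography}{99}

\bibitem[Aizenman(1978)]{aizenman}
Aizenman, M. (1978). A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$. \textit{Duke Math. J.}, 45, 809--813.

\bibitem[Attouch et~al.(2010)]{attouch}
Attouch, H., Bolte, J., Redont, P., and Soubeyran, A. (2010). Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality. \textit{Math. Oper. Res.}, 35, 438--457.

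\bibitem[Balagu\'e et~al.(2013)]{balague}
Balagu\'e, D., Carrillo, J.A., Laurent, T., and Raoul, G. (2013). Dimensionality of local minimizers of the interaction energy. \textit{Arch. Ration. Mech. Anal.}, 209, 1055--1088.

\bibitem[Boufad\`ene and Vialard(2023)]{boufadene}
Boufad\`ene, S. and Vialard, F.-X. (2023). On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

\bibitem[Cheah et~al.(2026)]{cheah}
Cheah, H.L., Deghat, M., and Guivant, J. (2026). Bearing-only solution to the Fermat-Weber location problem for unicycle agent. arXiv:2605.22114.

\bibitem[Chizat et~al.(2026)]{chizat}
Chizat, L., Colombo, M., Colombo, R., and Fern\'andez-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

\bibitem[Cluckers and Miller(2011)]{cluckers}
Cluckers, R. and Miller, D.J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \textit{Duke Math. J.}, 156, 311--348.

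\bibitem[Colasanto et~al.(2026)]{colasanto}
Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

\bibitem[Cort\'es et~al.(2004)]{cortes}
Cort\'es, J., Mart\'inez, S., Karatas, T., and Bullo, F. (2004). Coverage control for mobile sensing networks. \textit{IEEE Trans. Robot. Autom.}, 20, 243--255.

\bibitem[Kurdyka(1998)]{kurdyka}
Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. \textit{Ann. Inst. Fourier}, 48, 769--783.

\bibitem[Landkof(1972)]{landkof}
Landkof, N.S. (1972). \textit{Foundations of Modern Potential Theory}. Springer.

\bibitem[Le-Phan et~al.(2024)]{lephan}
Le-Phan, N.-M., Nguyen, P.D., Ahn, H.-S., and Trinh, M.H. (2024). Bearing-only solution for Fermat-Weber location problem: generalized algorithms. arXiv:2410.18470.

\bibitem[Logarajah et~al.(2026)]{logarajah}
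Logarajah, T.J., Knoblauch, J., and Sharrock, L. (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

\bibitem[Mak and Joseph(2018)]{mak}
Mak, S. and Joseph, V.R. (2018). Support points. \textit{Ann. Statist.}, 46, 2562--2592.

\bibitem[Panageas and Piliouras(2017)]{panageas}
Panageas, I. and Piliouras, G. (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In \textit{Proc. ITCS}.

\bibitem[Rosenzweig et~al.(2026)]{rosenzweig}
Rosenzweig, M., Slep\v{c}ev, D., and Wang, L. (2026). Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

\bibitem[Sadeghi et~al.(2020)]{sadeghi}
Sadeghi, A., Asghar, A.B., and Smith, S.L. (2020). Approximation algorithms for distributed multi-robot coverage in non-convex environments. arXiv:2005.02471.

\bibitem[Shub(1987)]{shub}
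Shub, M. (1987). \textit{Global Stability of Dynamical Systems}. Springer.

\bibitem[Teuber et~al.(2011)]{teuber}
Teuber, T., Steidl, G., Gwosdek, P., Schmaltz, C., and Weickert, J. (2011). Dithering by differences of convex functions. \textit{SIAM J. Imaging Sci.}, 4, 79--108.

\bibitem[Trinh et~al.(2015)]{trinh}
Trinh, M.H., Lee, B.-H., and Ahn, H.-S. (2015). The Fermat--Weber location problem in single integrator dynamics using only local bearing angles. \textit{Automatica}, 59, 90--96.

\bibitem[Zhang et~al.(2007)]{zhang}
Zhang, C., Arnold, D., Ghods, N., Siranosian, A., and Krstic, M. (2007). Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity. \textit{Systems Control Lett.}, 56, 245--252.

\end{thebibliography}
\end{document}
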